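# Attainable Exponents of Local Stationarity for Nonlinear Time-varying Autoregressions with ARCH-errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pathwise definition of local stationarity involves a moment exponent $\rho$, which enters the convergence rates of kernel estimators. We determine the exponents that a time-varying nonlinear autoregression with ARCH errors (tvNAR) of order $d\ge1$ can attain. For bounded Lipschitz coefficients and a positive continuous noise density, every $\rho\ge1$ with $\mathbb E|\epsilon|^\rho<\infty$ is attained, without any contraction condition. The stationary approximations are Bernoulli shifts with geometric dependence and are almost surely Lipschitz in rescaled time. Their coupling looks a bounded number of steps ahead, and this is in general unavoidable. Under smoothness and irreducibility conditions, a non-anticipating coupling attains an exponent $\rho>1$ if and only if the $\rho$-th moment Lyapunov exponent is negative at every rescaled time. The exponent $1$ never requires anticipation.

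**Key words.** Locally stationary processes, Nonlinear heteroscedastic models, Coupling, Moment Lyapunov exponents, Functional dependence.

**Subject Classifications:** 62M10, 60J05, 37H15.

## 1 INTRODUCTION

Local stationarity, which goes back to Dahlhaus (1997), allows a slowly changing time series to be studied through a family of stationary ones. In the form used by Dahlhaus and Subba Rao (2006) and Vogt (2012), the comparison is made path by path. The error is of order $|i/n-u|+1/n$, up to a random factor with a bounded moment of some order $\rho>0$.

This paper concerns the tvNAR model
$$X_{i,n}=m(i/n,\mathbf X_{i-1,n})+U(i/n,\mathbf X_{i-1,n})\,\epsilon_i,\qquad \mathbf X_{i-1,n}=(X_{i-1,n},\dots,X_{i-d,n}).\tag{1.1}$$
Vogt (2012) proved that it is locally stationary, for an unspecified $\rho>0$, when the derivatives of $m$ and $U$ are small enough outside a compact set. His convergence rates, and those stated by Bourhattas and Laïb (2024), contain a term that depends on $r=\min(1,\rho)$. Zhou and Wu (2009), Zhang and Wu (2015) and Dahlhaus, Richter and Wu (2019) obtained prescribed exponents by assuming that the recursion contracts. In these works, all the processes are driven by the same innovations.

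Truquet (2019) compared laws rather than paths, in total variation under a Doeblin-type condition and in Wasserstein distance under a contraction assumption. He also noted that common innovations need not give the best coupling. For a single stationary autoregression, Doukhan and Truquet (2026) showed that a positive Lyapunov exponent can prevent paths with common innovations from synchronizing, whereas Doeblin splitting still gives a Bernoulli representation with geometric dependence. They do not address regularity in a parameter, which local stationarity requires.

There are parallel results for diffusions. Monmarché (2026) characterized $L^p$ contraction of the synchronous coupling by a moment Lyapunov exponent. Lu (2026) proved contraction in every Wasserstein distance for semiconvex Langevin diffusions that are dissipative at large distances. These results compare two transition laws at a fixed time.

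The definition of local stationarity leaves the coupling free. We therefore ask: *which exponents can the model (1.1) attain, and what information must the coupling use?* We show that the moments of the noise are the only restriction if the coupling may look ahead. If it may not, then above $\rho=1$ it attains, in irreducible models, only the exponents that common innovations attain.

Section 2 gives the definitions and assumptions, and Section 3 introduces the linearized model. The results are stated in Section 4. The two theorems are proved in Section 5 and the propositions in the annexes.

## 2 LOCALLY STATIONARY REALIZATIONS OF THE TVNAR-MODEL

### 2.1 Definition of a locally stationary realization

Let $f$ be the noise density. A *schedule* is a sequence $\mathbf u\in[0,1]^{\mathbb Z}$. A *solution* for $\mathbf u$ is a process satisfying
$$X_i=m(u_i,\mathbf X_{i-1})+U(u_i,\mathbf X_{i-1})\,\epsilon_i,\qquad i\in\mathbb Z,\tag{2.1}$$
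whose innovation $\epsilon_i$ has density $f$ and is independent of $(X_j)_{j<i}$. The constant schedule $u$ gives the stationary approximation $X_i(u)$. The schedule $u_i=i/n$, clipped to $[0,1]$, gives $X_{i,n}$.

**Definition 2.1.** A *realization* is a family of solutions $(X_{\cdot,n})_{n\ge1}$ and $(X_\cdot(u))_{u\in[0,1]}$ on one probability space. It has *exponent* $\rho>0$ if, for all $1\le i\le n$ and $u\in[0,1]$,
$$|X_{i,n}-X_i(u)|\le\Big(\Big|\frac in-u\Big|+\frac1n\Big)V_{i,n}(u)\quad\text{a.s.},\qquad \sup_{i,n,u}\mathbb E\,V_{i,n}(u)^\rho<\infty.\tag{2.2}$$

Condition (2.2) is that of Vogt (2012, Definition 2.1).

**Definition 2.2.** A realization is *non-anticipating* if its processes are adapted to a common filtration $(\mathcal G_i)$ and the innovation of each process at time $i$ is independent of $\mathcal G_{i-1}$. It is *synchronous* if, in addition, all its processes have the same innovations.

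### 2.2 Assumptions and first properties

The following two conditions hold throughout.

**(A)** The functions $m,U:[0,1]\times\mathbb R^d\to\mathbb R$ are bounded and Lipschitz, and $\inf U>0$.

**(E)** The density $f$ is positive and continuous, and $\mathbb E|\epsilon|<\infty$.

The $d$-step transition density of the state $\mathbf X_i$ is then bounded above and away from zero on each compact set, uniformly in the schedule and the starting point. By Doeblin's theorem, each schedule has a solution that is unique in law. The process $X(u)$ is stationary and ergodic, and we write $\pi_u$ for the law of $\mathbf X_0(u)$. Two realizations thus differ only in their coupling.

## 3 THE LINEARIZED MODEL

We use $|\cdot|$ for the maximum norm and its operator norm, and $\|\cdot\|_\rho$ for the $L^\rho$ norm. The constants $C<\infty$ and $\theta\in(0,1)$ may change between occurrences. The assumptions of this section are not needed for Theorem 4.1 or Proposition 4.3.

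**Assumption (D).** The functions $m$ and $U$ are $\mathcal C^1$ in $(u,x)$, with uniformly continuous gradients.

Fix $u$. Let $A_k$ be the $d\times d$ companion matrix with first row $\nabla_xm+\epsilon_k\nabla_xU$ and ones on the subdiagonal. Let $B_k=(\partial_um+\epsilon_k\partial_uU)e_1$. All derivatives are taken at $(u,\mathbf X_{k-1})$. Differentiating (2.1) with the innovations held fixed gives the recursion
$$\mathbf W_k=A_k\mathbf W_{k-1}+B_k.\tag{3.1}$$
With $\mathbb E_x$ referring to the frozen model started at $\mathbf X_0=x$, put
$$\Pi_k=A_k\cdots A_1,\qquad\phi_k(x)=\mathbb E_x|\Pi_k|^\rho,\qquad s_k=s_k(u)=\sup_x\phi_k(x).$$
If $\mathbb E|\epsilon|^\rho<\infty$, the sequence $s_k$ is finite and submultiplicative. The *moment Lyapunov exponent* is
$$\Lambda_u(\rho)=\lim_k k^{-1}\log s_k=\inf_k k^{-1}\log s_k.$$

**Assumption (I$_u$).** If $(H(x))_{x\in\mathbb R^d}$ is a measurable family of nonempty affine subspaces of $\mathbb R^d$ such that
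$$A_1H(\mathbf X_0(u))+B_1\subset H(\mathbf X_1(u))\quad\text{a.s.},\tag{3.2}$$
then $H(x)=\mathbb R^d$ for almost every $x$.

**Comments on the hypotheses.** Condition (I$_u$) is a Markovian version of the irreducibility condition of Bougerol and Picard (1992). A negative result needs some such condition: if $m$ and $U$ do not depend on $u$, all the processes can be taken equal. The next proposition shows how to check it.

**Proposition 3.1.** *Assume (D).*

*(i) For $d=1$, (I$_u$) fails if and only if there are $\alpha,\beta\in\mathbb R$ such that, at this $u$ and for all $x$,*
$$\partial_um+(\alpha+\beta x)\partial_xm=\alpha+\beta m,\qquad \partial_uU+(\alpha+\beta x)\partial_xU=\beta U.\tag{3.3}$$

*(ii) For any $d$, (I$_u$) holds if $U$ depends on time only, $\partial_uU(u)\neq0$, and $m(u,x)=\delta\sin x^d$ outside a compact set for some $\delta\ne0$. Here $x^d$ is the last coordinate of $x$.*

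Equations (3.3) say that, to first order at $u$, the process changes only by a shift and a rescaling. In (ii), $m$ is unrestricted on the compact set.

## 4 MAIN RESULTS

### 4.1 General realizations

**Theorem 4.1.** *Let $\rho\ge1$ and $\mathbb E|\epsilon|^\rho<\infty$. There exist an i.i.d. sequence $(\eta_i)$, a realization, and a stationary sequence $(V_i)$ in $L^\rho$ with the following properties.*

*(i) $X_i(u)=G(u;\eta_i,\eta_{i-1},\dots)$ and $X_{i,n}=G_{i,n}(\eta_i,\eta_{i-1},\dots)$ for measurable functions $G$ and $G_{i,n}$.*

*(ii) Almost surely, for all $i,n,u,v$, we have $|X_i(u)|\le V_i$ and*
$$|X_i(u)-X_i(v)|\le|u-v|\,V_i,\qquad |X_{i,n}-X_i(u)|\le\Big(\Big|\frac in-u\Big|+\frac1n\Big)V_i.$$

*(iii) If a star indicates that $\eta_{i-k}$ is replaced by an independent copy, then*
$$\Big\|\sup_u|X_i(u)-X_i^*(u)|+\sup_n|X_{i,n}-X^*_{i,n}|\Big\|_\rho\le C\theta^k,\qquad k\ge0.$$

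**Remark 4.2.** The moment condition is sharp. Suppose that $U$ depends on time only and $U(u)\ne U(v)$. Since $m$ is bounded, exponent $\rho\geq 1$ implies $U(u)\epsilon-U(v)\epsilon'\in L^\rho$ for two variables with density $f$. The monotone coupling $\epsilon'=\epsilon$ minimizes this norm, so $\mathbb E|\epsilon|^\rho<\infty$.

### 4.2 Non-anticipating realizations

In Theorem 4.1, $\eta_i$ carries information on a bounded number of future observations. The next two results describe what is possible without it.

**Proposition 4.3.** *There is a non-anticipating realization with exponent $1$.*

**Theorem 4.4.** *Assume (D), and let $\rho>0$ with $\mathbb E|\epsilon|^\rho<\infty$.*

*(i) If $\rho>1$ and a non-anticipating realization has exponent $\rho$, then $\Lambda_u(\rho)<0$ at every $u$ satisfying (I$_u$).*

*(ii) If a synchronous realization has exponent $\rho$, then $\Lambda_u(\rho)\le0$ at every $u$ satisfying (I$_u$).*

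*(iii) If $\rho\ge1$ and $\Lambda_u(\rho)<0$ for all $u$, then a synchronous realization has exponent $\rho$.*

*In particular, if $\rho>1$ and (I$_u$) holds for all $u$, the following are equivalent: a non-anticipating realization has exponent $\rho$; a synchronous realization has exponent $\rho$; $\Lambda_u(\rho)<0$ for all $u$.*

### 4.3 Separation of the three classes

**Proposition 4.5.** *Let $d\ge1$, let $\epsilon$ be standard Gaussian, and let $U(u,x)=1+u$. There is a smooth function $m=m(x)$, equal to $\frac12\sin x^d$ outside a compact set, for which the set of attainable exponents is*

- *empty for synchronous realizations,*
- *$(0,1]$ for non-anticipating realizations,*
- *$(0,\infty)$ for general realizations.*

### Remarks on the main results and discussion

The conclusions of Theorems 4.2 and 4.3 of Vogt (2012) depend only on the law of each row of the array. For the tvNAR model they can therefore be applied with $r=1$, their other hypotheses being unchanged. In particular, the requirement $r>(d+2)/(d+5)$ in his asymptotic normality result is always met.

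Theorem 4.1 also gives conditions (S1), (S2), (M1) and (M2) of Dahlhaus, Richter and Wu (2019), with $q=\rho$ and $\alpha=1$. Their global and local central limit theorems thus apply whenever $\mathbb E\epsilon^2<\infty$, however large the Lipschitz constants are.

Theorem 2.2 of Bourhattas and Laïb (2024) quotes Vogt's result with an arbitrary bound $\delta<1$ on the derivatives at infinity, whereas Vogt prescribes a specific bound. Proposition 4.5 shows that $\delta<1$ does not suffice for the synchronous construction. By Theorem 4.1, the conclusion holds for another coupling, with no condition on $\delta$.

Among non-anticipating couplings, the quantile coupling is known to be optimal under monotonicity conditions (Backhoff, Beiglböck, Lin and Zalashko, 2017). Theorem 4.4(i) is a first-order counterpart that needs no monotonicity. Part (iii) uses the standard contraction argument, and Proposition 4.3 is a pathwise relative of the total variation bounds of Truquet (2019).

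The realization in Theorem 4.1 depends on $\rho$, and its constants are not explicit. For synchronous realizations with $\rho<1$, we obtain only a necessary condition.

## 5 PROOFS

### 5.1 Preliminary results

To prove Theorem 4.1, we sample the end of a block first and fill in the intermediate values afterwards. The end forgets the initial state even when the recursion is unstable. Using the future to control unstable directions is the idea behind shadowing in hyperbolic dynamics. Our tools are a variant of the splitting of Nummelin (1978) and the triangular map of Rosenblatt (1952) and Knothe (1957).

Fix $\rho\ge1$ with $\mathbb E|\epsilon|^\rho<\infty$. The map $\zeta=(m,U)$ takes values in a compact rectangle $\mathcal Z\subset\mathbb R\times(0,\infty)$. For $z=(a,b)\in\mathcal Z$, put $p(z,y)=b^{-1}f((y-a)/b)$. A *tent* is a function $t(y)=(R-|y|)_+$.

**Lemma 5.1.** *There are weights $w_j>0$ summing to one and probability densities $q_j(z,\cdot)$ such that $p(z,\cdot)=\sum_{j\ge1}w_jq_j(z,\cdot)$ a.e., and:*

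*(a) $q_j(z,y)=t_j(y)r_j(z,y)$, where $t_j$ is a tent of radius $R_j$ and $r_j$ is Lipschitz and positive on $\mathcal Z\times[-R_j,R_j]$.*

*(b) If $Q_j(z,\cdot)$ is the quantile function of $q_j(z,\cdot)$, then $(u,x)\mapsto Q_j(\zeta(u,x),s)$ is bounded by $\ell_j(s)$ and is $\ell_j(s)$-Lipschitz, for a bounded function $\ell_j\ge1$.*

*(c) If $J$ has law $(w_j)$ and $S$ is an independent uniform variable on $(0,1)$, then $\ell=\ell_J(S)$ is in $L^\rho$ and*
$$d\;\mathbb E[\ell^\rho;J\ne1]\,(\mathbb E\ell^\rho)^{d-1}\le\tfrac12.$$

*Proof.* We choose smooth compactly supported functions $f_j\ge0$ by induction, and set $p_j(z,y)=b^{-1}f_j((y-a)/b)$. Start with $f_1<f$ such that $\gamma=\int(1+|y|)^\rho(f-f_1)$ is small.

Suppose that $f_1+\dots+f_j<f$ everywhere. Take $R_j$ such that all the $p_j(z,\cdot)$ are supported in $[-R_j+1,R_j-1]$. The remainder $f-f_1-\dots-f_j$ is positive and continuous. We can therefore choose $f_{j+1}$ strictly below it, leaving a remainder of mass less than $2^{-j}$, and such that $p_{j+1}>0$ on $\mathcal Z\times[-R_j,R_j]$. Then take $\kappa_j>0$ with $2\kappa_jt_j\le p_{j+1}$. With $\kappa_0t_0=0$, define
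$$g_j=p_j-\kappa_{j-1}t_{j-1}+\kappa_jt_j\ \ge\ \tfrac12p_j+\kappa_jt_j.$$
The series $\sum_j g_j$ converges to $p$ in $L^1(dy)$, and $w_j=\int g_j\,dy$ does not depend on $z$. Put $q_j=g_j/w_j$. The function $g_j-\kappa_jt_j$ is nonnegative, Lipschitz, and supported where $t_j\ge1$. This gives (a).

The tents do not depend on $z$. Hence $F_j(z,y)=\int_{-\infty}^yg_j$ satisfies
$$\partial_aF_j=-p_j,\qquad\partial_bF_j=-\frac{y-a}b\,p_j,\qquad\partial_yF_j=g_j\ge\tfrac12p_j.$$
Implicit differentiation gives $|\nabla_zQ_j|\le C(1+|Q_j|)$, with $C$ depending only on $\mathcal Z$. Fix $z_0\in\mathcal Z$. By Gronwall's lemma, (b) holds with $\ell_j(s)=C_0(1+|Q_j(z_0,s)|)$, where $C_0$ depends only on $\zeta$.

Finally, $Q_J(z_0,S)$ has density $p(z_0,\cdot)$, so $\mathbb E\ell^\rho$ is finite and does not depend on the choice of the $f_j$. Since $g_1\ge p_1$, we have $\mathbb E[\ell^\rho;J\ne1]\le C\gamma$. A small $\gamma$ gives (c). ∎

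**Lemma 5.2.** *Fix $M<\infty$ and tents $t^{(1)},\dots,t^{(k)}$. Consider the probability densities $e^{h(y)}\prod_it^{(i)}(y_i)$ with $|h|\le M$ and $\operatorname{Lip}h\le M$. There are measurable maps $T_h$ sending the uniform law on $(0,1)^k$ to these densities, such that*
$$\sup_s|T_h(s)-T_{h'}(s)|\le C\sup|h-h'|,$$
*where $C$ depends only on $M$ and the tents.*

*Proof.* For $k=1$, take the quantile function. The distribution functions $F$ and $F'$ associated with $h$ and $h'$ satisfy
$$|F(y)-F'(y)|\le e^M\sup|h-h'|\,\min\Big(\int_{-R}^yt,\int_y^Rt\Big)\le Re^M\,t(y)\sup|h-h'|.$$
Every mixture of the two densities is at least $e^{-M}t$. Differentiating the quantile along the segment of mixtures gives the result with $C=Re^{2M}$.

For $k>1$, use successive conditional quantiles. Put $h_i=\log\int e^h\prod_{l>i}t^{(l)}(y_l)\,dy_{>i}$. The conditional density of $y_i$ given $y_{<i}$ is $t^{(i)}e^{h_i-h_{i-1}}$. Its exponent is bounded. When $(h,y_{<i})$ is replaced by $(h',y'_{<i})$, the exponent changes by at most $2\sup|h-h'|+2M|y_{<i}-y'_{<i}|$. The case $k=1$ and induction on $i$ complete the proof. ∎

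Now attach independent copies $(J_i,S_i)$ of $(J,S)$ to the time steps. Group the steps into *rounds* of length $d$, and call a round *good* if all its labels $J_i$ equal $1$. Let $D_r$ be the product of the $\ell_{J_i}(S_i)$ over round $r$. Lemma 5.1(c) gives
$$\mathbb E[D_r^\rho;\ \text{round } r\text{ is not good}]\le\tfrac12.\tag{5.1}$$

**Lemma 5.3.** *There are an integer $N\geq d$, a random map $\Phi:[0,1]^N\times\mathbb R^d\to\mathbb R^N$, and random variables $K$ and $L\ge\max(1,K)$ such that:*

*(a) for each $(\mathbf u,x)$, $\Phi(\mathbf u,x)$ has the law of $N$ steps of (2.1) started at $x$;*

*(b) $\Phi$ is bounded by $L$ and is $L$-Lipschitz, and $\mathbb EL^\rho<\infty$;*

*(c) for each $\mathbf u$, the last $d$ coordinates of $\Phi$ are $K$-Lipschitz in $x$, and $\mathbb EK^\rho\le\frac12$.*

*Proof.* Let $N=kd$. Property (a) holds if, given the word $(J_1,\dots,J_N)$, the path has density
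$$\prod_{i=1}^Nq_{J_i}(\zeta(u_i,\mathbf y_{i-1}),y_i),\qquad\mathbf y_0=x.\tag{5.2}$$
We describe two ways of sampling (5.2), and choose between them according to the word.

The *forward sampler* sets $y_i=Q_{J_i}(\zeta(u_i,\mathbf y_{i-1}),S_i)$. It admits $K=L=D_1\cdots D_k$.

The *bridge sampler* applies when the number $\nu$ of good rounds is positive. Let $\sigma$ and $\tau$ be the first and last good rounds. The rounds before $\sigma$ and after $\tau$ are sampled forward. It remains to sample rounds $\sigma,\dots,\tau$ from the state $x'$ entering round $\sigma$.

By Lemma 5.1(a), a good round has a transition density
$$\bar r(\mathbf u,x,y)\prod_{l=1}^dt_1(y^l),$$
with $\bar r$ Lipschitz, bounded, and bounded away from zero. Its kernel is thus Lipschitz in $x$ for total variation. By minorization, it also contracts total variation by a fixed factor $\vartheta\in(0,1)$.

The state at the end of round $\tau$ has density $e^{h(\mathbf u,x',y)}\prod_lt_1(y^l)$, where $e^h$ is the average of $\bar r$ over the state entering that round. Hence $h$ is bounded and Lipschitz in $y$, and
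$$|h(\mathbf u,x',y)-h(\mathbf u,x'',y)|\le C\vartheta^\nu|x'-x''|.\tag{5.3}$$
For $\nu=1$, (5.3) is immediate. For $\nu\ge2$, the total variation distance after round $\sigma$ is at most $C|x'-x''|$. It is multiplied by at most $\vartheta$ in each of the next $\nu-2$ good rounds and does not increase in the other rounds. Integrating the bounded function $\bar r$ then gives (5.3). None of these constants depends on the word or on $k$.

Sample this end state by Lemma 5.2, using the $S_i$ of round $\tau$. It is $C_1\vartheta^\nu$-Lipschitz in $x'$, with $C_1$ independent of the word and of $k$. It is also Lipschitz in $\mathbf u$, with a constant depending on the word, because the factors $r_{J_i}$ in (5.2) are Lipschitz and bounded above and away from zero.

For the same reason, the conditional density of rounds $\sigma,\dots,\tau-1$ given the end state is a product of tents times $e^{h^*}$. Here $h^*$ is bounded and jointly Lipschitz in $\mathbf u$, $x'$, the end state and the intermediate values, with constants depending on the word. Sample these rounds by Lemma 5.2, using their own $S_i$.

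The bridge sampler is therefore bounded and Lipschitz, with a constant depending only on the word. The intermediate values do not affect its final state, so it admits
$$K=C_1\vartheta^\nu\prod_{r<\sigma}D_r\prod_{r>\tau}D_r.$$
Put $b=1-w_1^d+w_1^d\vartheta^\rho<1$. The rounds are independent, so (5.1) yields
$$\mathbb E[K^\rho;\nu\ge1]\le C_1^\rho\sum_{1\le s\le t\le k}2^{-(s-1)}\,b^{\,t-s+1}\,2^{-(k-t)}\le C_1^\rho k^2\max(b,\tfrac12)^k.$$
Also $\mathbb E[(D_1\cdots D_k)^\rho;\nu=0]\le2^{-k}$. First fix $k$ so that these two bounds add up to at most $1/4$. Then fix $j_0$ such that
$$\mathbb E[(D_1\cdots D_k)^\rho;\ \max_iJ_i>j_0]\le\tfrac14.$$
Use the bridge sampler when $\nu\ge1$ and $\max_iJ_i\le j_0$, and the forward sampler otherwise. This gives (c). Only finitely many words use the bridge sampler, which gives (b). ∎

### 5.2 Proof of Theorem 4.1

We place the blocks at random, to obtain a shift-invariant construction. Let $\eta_s$ consist of a Bernoulli variable $\xi_s$ with a small parameter $\varpi>0$ and an independent copy of $(J_i,S_i)_{i\le N}$. The latter determines a copy $(\Phi_s,K_s,L_s)$ of the objects in Lemma 5.3. Take the $\eta_s$ i.i.d.

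Call $s$ a *start* if $s-s_0$ is a multiple of $N$, where $s_0=\max\{j\le s:\xi_j=1\}$. The starts divide $\mathbb Z$ into blocks of length at most $N$. Let $s(i)$ be the start of the block containing $i$. The block starting at $s$ is filled with the first coordinates of
$$\Phi_s\big((u_s,\dots,u_{s+N-1}),\mathbf X_{s-1}\big).\tag{5.4}$$
Its final state is $M_s$-Lipschitz in $\mathbf X_{s-1}$, where $M_s=K_s$ for a block of length $N$ and $M_s=L_s$ for a shorter one.

**• Products of Lipschitz constants.** For $j<i$, let $P_{j,i}$ be $L_{s(i)}$ times the product of the $M_s$ over the blocks contained in the open interval $(j,i)$. Let $R=\sum_{j<l\le i}\xi_l$ and $\mu=\mathbb EL^\rho$.

A short block is immediately followed by a time with $\xi=1$. So at most $R$ of these blocks are short, and at least $(i-j)/N-R-2$ have length $N$. Given $\xi$, the factors are independent, whence
$$\mathbb E[P_{j,i}^\rho\mid\xi]\le4\mu\,(2\mu)^R\,2^{-(i-j)/N}.$$
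Since $\mathbb E(2\mu)^R\le(1+2\mu\varpi)^{i-j}$, a small $\varpi$ gives
$$\|P_{j,i}\|_\rho\le C\theta^{i-j}.\tag{5.5}$$

**• Construction of the solutions.** Run (5.4) from the zero state at a remote start. Any such run enters a later start $s$ in a state bounded by $\bar L_s=\sum_{s-N-d\le l<s}L_l$. Two runs begun at or before $s$ thus differ at time $i\ge s$ by at most $2\bar L_sP_{s-1,i}$, for every schedule.

These two factors are independent given $\xi$. By (5.5), the runs converge almost surely, uniformly in $\mathbf u$, as the initial start recedes. The limit $X^{\mathbf u}$ obeys (5.4). Given $\xi$, each $\Phi_s$ is independent of the values before its block, so $X^{\mathbf u}$ is a solution by Lemma 5.3(a). The construction commutes with shifts, and $X_i^{\mathbf u}$ uses only $(\eta_j)_{j\le i}$. This proves (i).

**• Dependence on the schedule.** Put $\Gamma_{i,s}=L_sP_{s,i}$ for a start $s<s(i)$, put $\Gamma_{i,s(i)}=L_{s(i)}$, and let $\Gamma_{i,s}=0$ otherwise. Then $\|\Gamma_{i,s}\|_\rho\le C\theta^{i-s}$. Iterating the Lipschitz bounds gives, simultaneously for all schedules,
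$$|X_i^{\mathbf u}-X_i^{\mathbf v}|\le\sum_{s\le i}\Gamma_{i,s}\max_{s\le j<s+N}|u_j-v_j|.$$
For $X_{\cdot,n}$ and $X(u)$, the maximum is at most $|i/n-u|+(i-s+N)/n$. Hence (ii) holds with
$$V_i=\sum_{s\le i}(i-s+N)\,\Gamma_{i,s}.$$

**• Dependence on the past.** By shifting, suppose that $\eta_0$ is replaced and $i=k$. Let $T$ be the first $s\ge1$ with $\xi_s=1$. The two constructions use the same blocks and maps from time $T$ on.

On $\{T=s\}$ with $s\le k/2$, their difference at time $k$ is at most $(\bar L_s+\bar L_s^*)P_{s-1,k}$. On $\{T>k/2\}$, an event of exponentially small probability, it is at most $L_{s(k)}+L^*_{s^*(k)}$. Both bounds are uniform in the schedule. Conditioning on the Bernoulli variables and applying (5.5) proves (iii). ∎

### 5.3 Proof of Theorem 4.4

We prove (i) and (ii) together. Fix $u$ satisfying (I$_u$).

**Lemma 5.4.** *In either case there is a stationary process $(X_k,\mathbf W_k)$ solving (3.1) such that $X$ has the law of $X(u)$, $\mathbb E|\mathbf W_0|^\rho<\infty$, and $(\epsilon_k)_{k\ge1}$ is independent of $(\mathbf X_0,\mathbf W_0)$. In case (i), $\mathbf W_k$ is measurable with respect to $\mathcal F_k=\sigma(X_j:j\le k)$.*

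*Proof.* Take $\delta_n=\pm n^{-1/2}$ with $u+\delta_n\in[0,1]$, and put
$$Y_i^n=\delta_n^{-1}\big(X_i(u+\delta_n)-X_i(u)\big).$$
Comparing both terms with $X_{i,n}$ in (2.2) gives $\mathbb E|Y_i^n|^\rho\le C$ whenever $i/n$ lies between $u$ and $u+\delta_n$.

Let $T_n$ be an independent uniform index in the middle third of this range, whose length tends to infinity. Along a subsequence, $(X_{T_n+k}(u),Y^n_{T_n+k})_{k\in\mathbb Z}$ converges in law to a stationary process $(X_k,Y_k)$ with $\mathbb E|Y_0|^\rho<\infty$.

The innovations are $\epsilon_k=\psi(u,\mathbf X_{k-1},X_k)$, where
$$\psi(u,x,y)=\frac{y-m(u,x)}{U(u,x)}.$$
Independence passes to weak limits, so $\epsilon_k$ is independent of $(X_j,Y_j)_{j<k}$. Write $\mathbf Y_k=(Y_k,\dots,Y_{k-d+1})$. By (D), the difference between the innovations of the two processes, divided by $\delta_n$, converges jointly in law to
$$Z_k=\frac{Y_k-e_1^\top(A_k\mathbf Y_{k-1}+B_k)}{U(u,\mathbf X_{k-1})}.$$
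In case (ii) we have $Z_k=0$, and we take $\mathbf W=\mathbf Y$.

In case (i), $Z_k$ is integrable. Let $\varphi$ be smooth with compact support, and let $g$ be a bounded continuous function of finitely many values of $X(u)$ before time $T_n+k$. Both innovations at that time have density $f$ and are independent of the common past. Therefore
$$\mathbb E\Big[g\cdot\frac{\varphi(\epsilon_{T_n+k}(u+\delta_n))-\varphi(\epsilon_{T_n+k}(u))}{\delta_n}\Big]=0.$$
The function $\varphi\circ\psi$ is globally Lipschitz, so the quotient is bounded in $L^\rho$. Since $\rho>1$, it is uniformly integrable, and in the limit
$$\mathbb E[g\,\varphi'(\epsilon_k)Z_k]=0.$$
Thus the finite signed measure $\mathbb E[gZ_k;\epsilon_k\in\cdot\,]$ has zero distributional derivative. It is a multiple of Lebesgue measure on $\mathbb R$, and being finite, it is zero. It follows that $\mathbb E[Z_k\mid\mathcal F_k]=0$.

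Put $\mathbf W_k=\mathbb E[\mathbf Y_k\mid\mathcal F_k]$. The independence of $\epsilon_k$ from the joint past gives $\mathbb E[\mathbf Y_{k-1}\mid\mathcal F_k]=\mathbf W_{k-1}$. Together with $\mathbb E[Z_k\mid\mathcal F_k]=0$, this gives (3.1). ∎

**• Use of irreducibility.** This step adapts an argument of Bougerol and Picard (1992). Let $\mu_x$ be the conditional law of $\mathbf W_0$ given $\mathbf X_0=x$, and let $H(x)$ be the affine hull of its support. Given $(\mathbf X_0,\epsilon_1)$, the vector $\mathbf W_0$ has law $\mu_{\mathbf X_0}$, and $A_1\mathbf W_0+B_1\in H(\mathbf X_1)$ almost surely. Hence (3.2) holds, and $H(x)=\mathbb R^d$ almost everywhere. Taking the minimum over $d\times d$ matrices, we obtain
$$c(x):=\min_{|M|=1}\iint|M(w-w')|^\rho\,\mu_x(dw)\,\mu_x(dw')>0\quad\text{a.e.}$$
Draw $\mathbf W_0'$ from $\mu_{\mathbf X_0}$, independently of everything else given $\mathbf X_0$, and continue it by (3.1). Then $\mathbf W_k-\mathbf W_k'=\Pi_k(\mathbf W_0-\mathbf W_0')$, so
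$$\mathbb E[c(\mathbf X_0)\phi_k(\mathbf X_0)]\le\mathbb E|\mathbf W_k-\mathbf W_k'|^\rho.\tag{5.6}$$
The vectors $\mathbf W_k$ and $\mathbf W_k'$ have the same conditional law given $\mathbf X_0,\dots,\mathbf X_k$. The right side of (5.6) is therefore bounded, and the sequence $\phi_k(\mathbf X_0)$ is tight.

In case (i), $\mathbf W_0$ is $\mathcal F_0$-measurable. Stationarity and martingale convergence then give
$$\|\mathbf W_k-\mathbf W_k'\|_\rho\le2\big\|\mathbf W_0-\mathbb E[\mathbf W_0\mid\mathbf X_{-k},\dots,\mathbf X_0]\big\|_\rho\longrightarrow0,$$
so that $\phi_k(\mathbf X_0)\to0$ in probability.

**• Uniformity in the initial state.** We have $|\Pi_d|^\rho\le\Xi:=C\prod_{j=1}^d(1+|\epsilon_j|)^\rho$, and $\Xi$ is integrable. Define
$$\omega(a)=\sup\{\mathbb E_x[\Xi;\mathbf X_d\in E]:x\in\mathbb R^d,\ \pi_u(E)\le a\}.$$
On $\{\Xi\le M\}$, the state $\mathbf X_d$ lies in a compact set. On that set its density is at most a constant times that of $\pi_u$, uniformly in $x$. Hence $\omega(a)\le C_Ma+\mathbb E[\Xi;\Xi>M]$, and $\omega(a)\to0$ as $a\to0$.

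By the Markov property, $\phi_{k+d}(x)\le\mathbb E_x[\Xi\,\phi_k(\mathbf X_d)]$. Thus, for every $t>0$,
$$s_{k+d}\le t\,\mathbb E\Xi+\omega\big(\pi_u(\phi_k>t)\big)\,s_k.$$
In case (ii), tightness makes the coefficient of $s_k$ at most $1/2$ for some large $t$ and all $k$. So $(s_k)$ is bounded and $\Lambda_u(\rho)\le0$.

In case (i), this coefficient tends to zero for every $t>0$. So $s_k\to0$, and submultiplicativity gives $\Lambda_u(\rho)<0$.

**• Proof of (iii).** By (D) and dominated convergence, each $s_k(u)$ is continuous in $u$. Compactness and submultiplicativity give a single $k$ with $\sup_us_k(u)\le1/2$. Let $F^u$ be the $k$-step random map of the frozen model. Integrating its derivative along a segment yields
$$\|F^u(x)-F^u(x')\|_\rho\le2^{-1/\rho}|x-x'|.$$
The states are bounded in $L^\rho$, so backward iteration with one i.i.d. innovation sequence converges and defines all the $X(u)$. Set $X_{i,n}=X_i(0)$ for $i\le0$, and continue by (1.1) with the same innovations. The bounded sequence $\Delta_i=\|\mathbf X_{i,n}-\mathbf X_i(u)\|_\rho$ satisfies
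$$\Delta_i\le2^{-1/\rho}\Delta_{i-k}+C\big(|i/n-u|+1/n\big),\qquad i\in\mathbb Z.$$
Iterating this inequality gives (2.2). ∎

## 6 ANNEX A (PROOF OF PROPOSITION 4.3)

Apply Lemma 5.1 with $\rho=1$. At each time $i$, draw $(J_i,S_i)$ and an independent i.i.d. sequence of pairs $(Y^l,O^l)_{l\ge1}$. Here $Y^l$ has density proportional to $t_1$, and $O^l$ is independent and uniform on $[0,\sup r_1]$. Write $\ell_{(i)}=\ell_{J_i}(S_i)$ and $z=\zeta(u_i,\mathbf X_{i-1})$.

- If $J_i\ne1$, set $X_i=Q_{J_i}(z,S_i)$.
- If $J_i=1$, use rejection sampling: set $X_i=Y^l$ for the first $l$ with $O^l\le r_1(z,Y^l)$.

Given the past, $X_i$ has density $p(z,\cdot)$. Since $r_1$ is Lipschitz, the rejection outputs for $z$ and $z'$ differ with probability at most $C|z-z'|$.

Call $i$ *free* if $J_i=1$ and $O^1\le\inf r_1$. This has positive probability, and $X_i$ then does not depend on $z$. A run of $d$ free times erases the state. Starting from such runs defines $X^{\mathbf u}$ for all schedules, and the resulting realization is non-anticipating.

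Suppose that $\mathbf u$ and $\mathbf v$ differ only at time $0$, by $\delta$. Put $\Delta_{-1}=\delta$ and $\Delta_t=|\mathbf X_t^{\mathbf u}-\mathbf X_t^{\mathbf v}|$ for $t\ge0$. Let $T\ge0$ be the first time with label $1$ at which the outputs differ.

On $\{T>t\}$ we have $\Delta_t\le\delta\,\ell_{(0)}\cdots\ell_{(t)}$. On this event $\Delta_t=0$ if a good round, counting rounds from time $0$, has been completed. By (5.1),
$$\mathbb E[\Delta_t;T>t]\le C\delta\,2^{-t/d},\qquad\mathbb P(T=t)\le C\,\mathbb E[\Delta_{t-1};T>t-1]\le C\delta\,2^{-t/d}.$$
On $\{T=t\}$ with $t\le i$, the difference at time $i$ is at most $2R_1+2\ell_{(i)}\mathbb I_{\{J_i\ne1\}}$. It vanishes if $(t,i)$ contains $d$ consecutive free times. Its conditional mean is therefore at most $C\theta^{i-t}$. Summing over $t$ and enlarging $\theta$, we get $\mathbb E|X_i^{\mathbf u}-X_i^{\mathbf v}|\le C\delta\theta^i$.

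Almost surely, $X_i^{\mathbf u}$ depends on only finitely many coordinates of $\mathbf u$. Changing one coordinate at a time gives, for arbitrary schedules,
$$\mathbb E|X_i^{\mathbf u}-X_i^{\mathbf v}|\le C\sum_{j\le i}\theta^{i-j}|u_j-v_j|.$$
This implies (2.2) with $\rho=1$. ∎

## 7 ANNEX B (PROOFS OF PROPOSITIONS 3.1 AND 4.5)

**Proof of Proposition 3.1(i).** For a transition from $x$ to $y$, write $A_1=A(x,y)$ and $B_1=B(x,y)$. Both are affine in $y$. Substituting $y=m+U\epsilon$ shows that (3.3) is equivalent to
$$A(x,y)(\alpha+\beta x)+B(x,y)=\alpha+\beta y\quad\text{for all }x,y.\tag{7.1}$$
If (7.1) holds, the family $H(x)=\{\alpha+\beta x\}$ violates (I$_u$).

Conversely, suppose that (3.2) holds and that $H(y)=\{v(y)\}$ on a set $E$ of positive measure, while $H(y)=\mathbb R$ elsewhere. For almost every $x$ and almost every $y\in E$,
$$A(x,y)H(x)+B(x,y)=\{v(y)\}.$$
Fixing one such $x$ shows that $v(y)=\alpha+\beta y$ almost everywhere on $E$. Thus $\alpha+\beta x\in H(x)$ for almost every $x$, and (7.1) holds almost everywhere on $\mathbb R\times E$. It extends to all $y$ because both sides are affine, and to all $x$ by continuity. ∎

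**Proof of Proposition 3.1(ii).** Suppose that (3.2) holds with $H$ proper on a set of positive measure. The path $(\mathbf x_0,x_1,\dots,x_d,\mathbf x_{2d})$ has a positive density. By Fubini's theorem we can fix $\mathbf x_0$, $\mathbf x_{2d}$, a point $w\in H(\mathbf x_0)$ and a vector $\lambda\ne0$ such that
$$\lambda^\top\Big(\Pi_{2d}\,w+\sum_{l=1}^{2d}A_{2d}\cdots A_{l+1}B_l\Big)\tag{7.2}$$
is constant for almost all $(x_1,\dots,x_d)$. By continuity, it is constant for all of them.

Fix $1\le j\le d$. Let $x_j\to\infty$ along $2\pi\mathbb Z$, keeping the other intermediate coordinates at zero. The matrices $A_l$ and the vectors $B_l$ with $l\ne j$ stay bounded, while $B_j=(\partial_uU/U)x_je_1+O(1)$.

For large $x_j$, the matrices $A_{j+1},\dots,A_{j+d}$ are those of the function $\delta\sin x^d$, so $A_{j+d}\cdots A_{j+1}e_1=\delta e_1$. The later matrices do not involve $x_j$. Dividing (7.2) by $x_j$ gives
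$$\lambda^\top A_{2d}\cdots A_{j+d+1}e_1=0,\qquad j=1,\dots,d.$$
A product of $d-j$ companion matrices sends $e_1$ to a vector whose coordinate $d-j+1$ equals $1$ and whose later coordinates vanish. These $d$ vectors form a basis, so $\lambda=0$, a contradiction. ∎

**Proof of Proposition 4.5.** Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[0,1]^d$. For $\omega\ge1$ and $t\in[1,2]$, consider
$$m(x)=\tfrac12\sin x^d+t\,\chi(x)\sin(\omega x^d).$$
Conditions (A), (E) and (D) hold, and (I$_u$) holds for all $u$ by Proposition 3.1(ii). Since $|m|\le5/2$, the density of $\pi_u$ lies between two functions $\underline g$ and $\bar g$ that do not depend on $(\omega,t,u)$. The first is positive and continuous, and the second is bounded with Gaussian decay.

Write $\log^\pm$ for the positive and negative parts of the logarithm. For $a\ne0$ and any $b$,
$$\int_1^2\log^-|a+tb|\,dt\le\log^-|a/4|+2.$$
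Indeed, $|a+tb|\ge|a|/2$ if $|b|\le|a|/4$, and $|a+tb|\ge|a|\,|t+a/b|/4$ otherwise.

Apply this with $a=\frac12\cos x^d$ and integrate against $\bar g$. For each $\omega$ we find $t\in[1,2]$ with $\int\bar g\,\log^-|\partial_dm|\le C$, where $C$ does not depend on $\omega$. On the unit cube, $|\partial_dm|\ge\omega|\cos(\omega x^d)|-\frac12$, so $\int\underline g\,\log^+|\partial_dm|\to\infty$ as $\omega\to\infty$. For large $\omega$, therefore,
$$\lambda_u:=\int\log|\partial_dm|\,d\pi_u>0.$$
Now $|\Pi_k|^d\ge|\det\Pi_k|=\prod_{j=0}^{k-1}|\partial_dm(\mathbf X_j)|$. Jensen's inequality gives $\Lambda_u(\rho)\ge\rho\lambda_u/d>0$ for every $\rho>0$.

Theorem 4.4 thus excludes every exponent for synchronous realizations, and every exponent above $1$ for non-anticipating ones. Proposition 4.3 and Theorem 4.1 provide the remaining exponents. ∎
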